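# Elliptic PDEs are properly learnable in polynomial time and at near-optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning an elliptic partial differential equation (PDE) with rough coefficients produce an integral kernel or a matrix factorization. We show that an equation can be produced instead. For three-dimensional uniformly elliptic problems with bounded measurable coefficients, we give a polynomial-time algorithm that returns a uniformly elliptic PDE whose solution operator is within $\epsilon$ of the unknown one. Its coefficient is scalar, takes values in a fixed finite set, and occupies $\mathcal O(\epsilon^{-3-\tau})$ bits for any fixed $\tau>0$. Every representation needs at least a constant times $\epsilon^{-3}$ bits. The number of random input-output pairs does not depend on $\epsilon$.

*Keywords:* operator learning | proper learning | sample complexity | homogenization

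---

A differential equation is a more useful model than a table of its solutions. It is local, it expresses a conservation law, and it can be handed to any solver. In learning theory, an algorithm is called *proper* if its output belongs to the class being learned, and this requirement can make an easy problem computationally hard (1). In this paper we show that elliptic PDEs can be learned properly, in polynomial time, and with almost no redundancy in the output.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. The unknown equation is

$$-\nabla\cdot(A(x)\nabla u)=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\tag{1}$$

where $A$ is measurable and symmetric, with eigenvalues in $[\lambda,\Lambda]$. We observe pairs $(f_j,u_j)$ and wish to approximate the solution operator $\mathscr F:f\mapsto u$ on $L^2(\Omega)$. An *$\epsilon$-approximation* is an operator $\tilde{\mathscr F}$ with $\|\mathscr F-\tilde{\mathscr F}\|_{\rm op}\le\epsilon\|\mathscr F\|_{\rm HS}$, in the operator and Hilbert–Schmidt norms.

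Boullé and Townsend (2) obtained an $\epsilon$-approximation from about $\epsilon^{-6}$ pairs. Boullé, Halikias and Townsend (3) reduced this to $\mathcal O(\log^5(1/\epsilon)[\log\log(1/\epsilon)+\log(1/\Gamma_\epsilon)]^4)$, where $\Gamma_\epsilon$ measures the quality of the Gaussian process (GP) that generates the inputs. The best published bound we know for Eq. [1] is $\mathcal O(\log^4(1/\epsilon))$, due to Schäfer and Owhadi (4), who use designed inputs. Gallmeier and Otto (5) reach the same order without the adjoint, for asymptotically smooth kernels. None of these methods returns a PDE.

Methods that do return an equation need more structure. They assume a finite dictionary of terms (6), regularity of the coefficient (7, 8), or a homogenization regime (9). The local effective coefficient of Gallistl and Peterseim (10) is computed from $A$ itself, and its ellipticity and accuracy are checked a posteriori. Marino and Spagnolo (11) showed that scalar coefficients can imitate any $A$, but their result is qualitative.

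**Theorem 1.** *Fix $\Omega$, $0<\lambda<\Lambda$, $\tau>0$, and a Matérn kernel $K$. There are constants $N,C,c>0$ and a finite set $\mathcal A\subset(0,\infty)$ such that the following holds for all sufficiently small $\epsilon$ and all $0<\delta<1$.*

*An algorithm takes $N$ pairs with independent inputs $f_j\sim\mathcal{GP}(0,K)$, runs in time polynomial in $1/\epsilon$ and $1/\delta$, and returns a piecewise constant function $\tilde a:\Omega\to\mathcal A$ stored in at most $C\epsilon^{-3-\tau}$ bits. For every $A$ in Eq. [1], the Dirichlet solution operator $\tilde{\mathscr F}$ of $-\nabla\cdot(\tilde a\nabla u)=f$ satisfies*

$$\|\mathscr F-\tilde{\mathscr F}\|_{\rm op}\le\epsilon\|\mathscr F\|_{\rm HS}$$

*with probability at least $1-\delta$. Any encoding of $\epsilon$-approximations, proper or not, needs at least $c\epsilon^{-3}$ bits for some $A$.*

Since $N$ depends on neither $\epsilon$ nor $\delta$, the choice $\delta=e^{-\log^3(1/\epsilon)}$ gives the main theorem of (3) without the logarithms and without $\Gamma_\epsilon$. The principal contribution is the form of the output, together with its size and cost. The learned operator has a local inverse, obeys the maximum principle, and conserves flux exactly. Its ellipticity bounds do not deteriorate as $\epsilon\to0$. The size exponent is optimal for every value of the contrast $\Lambda/\lambda$. Finally, the algorithm is polynomial although the misfit is nonconvex in the coefficient and any exhaustive list of candidates has exponential length.

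The proof is in the Supporting Information. We first learn $\mathscr F$ improperly, by gluing local combinations of the training solutions. We then show that this approximation suffices to simulate media in which part of the unknown $A$ has been overwritten by known values. The algorithm overwrites $A$ one cube at a time until nothing unknown remains.

The difficulty is to keep the errors of these replacements from adding up. We ask each replacement to control only *one* linear functional of the solution operator, namely the gradient of a potential that measures the current error. Harnack's inequality shows that such a functional can always be decreased, either by a small perturbation or by inserting a thin conducting wire. That decrease pays for rounding the medium to one of finitely many tiles. The remaining errors then accumulate like the steps of a random walk.

The result has limits. The coefficient $\tilde a$ imitates the solution operator of $A$ and need not be close to $A$ pointwise. Its contrast is larger than that of $A$ by a constant factor. One constant comes from compactness, and the degree of the running time depends on $\Omega,\lambda,\Lambda,\tau$ and $K$, whereas the improper method of (4) runs in near-linear time. We leave open whether proper learning is possible in near-linear time, or at this size within the original bounds $[\lambda,\Lambda]$.

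---

# Supporting Information Text

## 1. Setting and elliptic estimates

A *medium* is a bounded, uniformly positive definite, measurable symmetric matrix field $B$ on $\mathbb R^3$. We write $B\in\mathcal M(\alpha,\beta)$ if its eigenvalues lie in $[\alpha,\beta]$, and we extend $A$ by $\lambda I$. Let $\mathscr F_B$ be the Dirichlet solution operator on $\Omega$, let $\mathcal E_B(u,v)=\int B\nabla u\cdot\nabla v$, and let $\mathcal E_B(u)=\mathcal E_B(u,u)$. Functions on $\Omega$ are extended by zero. A function $w\in H_0^1(\Omega)$ is *harmonic in $U$* if $\nabla\cdot(B\nabla w)=0$ in $U\cap\Omega$.

The norms of $L^2(\Omega)$ and $L^2(U)$ are $\|\cdot\|$ and $\|\cdot\|_U$. For operators, $\sigma_k$ is the $k$th singular value, $\|\cdot\|_{\rm tr}=\sum\sigma_k$, and $\|\cdot\|_{(4)}=(\sum\sigma_k^4)^{1/4}$.

Cubes are axis-parallel, and $cU$ is the concentric dilate of $U$. Mesh widths are reciprocals of integers. Let $V_h$ be the span of the indicators of the $h$-grid cubes contained in $\Omega$, with orthogonal projection $\Pi_h$. Running time counts real arithmetic operations and tests of whether a cube meets, or lies in, $\Omega$. Constants that depend only on the fixed parameters are built into the algorithm.

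**Definition 1** (Admissible kernels). *A continuous covariance kernel $K$ on $\overline\Omega$ is admissible with exponent $0<t\le1$ if its covariance operator $\mathcal C$ is injective and*

$$K(x,x)-2K(x,y)+K(y,y)\le C|x-y|^{2t}.$$

*We denote by $\mathcal R_K(\eta)\ge1$ a number such that every unit vector of $V_\eta$ is within $\eta$ of some $\mathcal C^{1/2}\xi$ with $\|\xi\|\le\mathcal R_K(\eta)$.*

Such a number exists because $V_\eta$ is finite-dimensional. By mollification, it can be taken polynomial in $1/\eta$ whenever the range of $\mathcal C^{1/2}$ contains some $H_0^k(\Omega)$. This holds for Matérn kernels, so Theorem 1 follows from the next theorem and Proposition 3.

**Theorem 2.** *Let $K$ be admissible and $0<\tau\le1$. There are $N=N(\Lambda/\lambda,t)$, and a constant $C$ and a finite set $\mathcal A\subset(0,\infty)$ depending only on $\Omega,\lambda,\Lambda,\tau$, such that the following holds for sufficiently small $\epsilon$ and $0<\delta<1$.*

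*From $N$ pairs with independent inputs $f_j\sim\mathcal{GP}(0,K)$, Algorithm 1 constructs $\tilde a:\Omega\to\mathcal A$. This function is constant on each box of a partition that is stored, with the values, in $C\epsilon^{-3-\tau}$ bits. For every $A\in\mathcal M(\lambda,\Lambda)$, with probability at least $1-\delta$,*

$$\|\mathscr F_A-\mathscr F_{\tilde aI}\|_{\rm op}\le\|\mathscr F_A-\mathscr F_{\tilde aI}\|_{(4)}\le\epsilon\|\mathscr F_A\|_{\rm HS}.$$

*The algorithm reads only approximate cell averages of the data. Their number, their inverse precision, and the running time are polynomial in $1/\epsilon$, $1/\delta$ and $\mathcal R_K(\eta)$, for a mesh width $\eta\ge\epsilon^C$.*

---

**Algorithm 1** Proper learning of an elliptic PDE.

1. Approximate $\mathscr F_A$ by least squares (Section 2C).
2. Choose a fixed number $J$ of shifted hierarchies of cubes (Section 4A).
3. Set $B=A$. This medium is accessed only through the simulation of Section 2D.
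4. For each hierarchy, make one pass (Section 4B) that overwrites parts of $B$ by the routine of Section 3D.
5. Return $B$, which is now scalar and known throughout $\Omega$.

---

**A. Regularity.** We recall standard estimates (12, Chapt. 8), (13, Chapts. 6 and 7). By the min-max principle and the theorems of Stampacchia and Meyers, there is $p>2$ such that

$$\sigma_k(\mathscr F_B)\le Ck^{-2/3},\qquad c\le\|\mathscr F_B\|_{\rm HS}\le C,\qquad\|\mathscr F_Bf\|_{L^\infty}+\|\nabla\mathscr F_Bf\|_{L^p}\le C\|f\|.\tag{2}$$

For $w=\mathscr F_Bf$ and a cube $U$ of side $s$, Caccioppoli's inequality reads

$$\|\nabla w\|_U\le C\big(s^{-1}\|w\|_{2U}+s\|f\|_{2U}\big).\tag{3}$$

For functions harmonic in $2U$, its constant depends only on the contrast.

There is $s_0=s_0(\Omega)\le1$ such that $|3U\setminus\Omega|\ge cs^3$ whenever $s\le s_0$ and $2U\not\subset\Omega$. For such cubes and all $w\in H_0^1(\Omega)$,

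$$\|w\|_{3U}\le C\inf_{z\in\mathbb R}\|w-z\|_{3U}\le Cs\|\nabla w\|_{3U}.\tag{4}$$

With Poincaré's inequality, this gives $\|w-\Pi_hw\|\le Ch\|\nabla w\|$, and hence $\|\mathscr F_B-\Pi_h\mathscr F_B\Pi_h\|_{\rm op}\le Ch$.

If $U$ is any cube of side $s\le s_0$ and $w$ is harmonic in $3U$, then

$$\|\nabla w\|_U\le Cs^{-1}\inf_{z\in\mathbb R}\|w-z\|_{3U},\tag{5}$$

$$s^{1/2+\gamma}[w]_{C^\gamma(U)}+s^{3/2-3/p}\|\nabla w\|_{L^p(U)}\le C\|\nabla w\|_{3U}.\tag{6}$$

Eq. [5] follows from Eqs. [3] and [4]. Eq. [6] consists of the De Giorgi and Meyers estimates up to the boundary. In both, $C$, $\gamma\in(0,1)$ and $p>2$ depend only on $\Omega$ and the bounds of $B$ *inside* $3U$.

**B. Changing the medium in a cube.** Let $B'\ge\alpha I$ be a medium such that $D=B'-B$ is supported in a cube $U$. For $g\in L^2(U)^3$, define

$$\mathcal P(g)=\min_{\chi\in H_0^1(\Omega)}\Big\{\mathcal E_B(\chi)+\int_UD(g+\nabla\chi)\cdot(g+\nabla\chi)\Big\}.$$

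The part that is quadratic in $\chi$ equals $\mathcal E_{B'}(\chi)$. The minimizer and the minimum therefore satisfy

$$\|\nabla\chi\|\le\alpha^{-1}\|Dg\|_U,\qquad\Big|\mathcal P(g)-\int_UDg\cdot g\Big|\le\alpha^{-1}\|Dg\|_U^2.\tag{7}$$

Thus $\mathcal P(g)=\langle g,\mathsf Tg\rangle$ for a symmetric operator $\mathsf T$ that is bounded in terms of $\alpha$ and $\|D\|_{L^\infty}$.

Let $X_U=\mathbf 1_U\nabla\mathscr F_B$. Substitute $v=\mathscr F_Bf+\chi$ in the Dirichlet principle $-\langle f,\mathscr F_{B'}f\rangle=\min_v\{\mathcal E_{B'}(v)-2\langle f,v\rangle\}$. The minimizer for $g=X_Uf$ is $\chi=\mathscr F_{B'}f-\mathscr F_Bf$, and

$$\mathscr F_B-\mathscr F_{B'}=X_U^*\mathsf TX_U.\tag{8}$$

**C. A lower bound on the size of the output.**

**Proposition 3.** *Let $\lambda<\Lambda$ and let $\epsilon$ be sufficiently small. A set of operators that contains an $\epsilon$-approximation of $\mathscr F_A$ for every $A\in\mathcal M(\lambda,\Lambda)$ has at least $2^{c\epsilon^{-3}}$ elements.*

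*Proof.* Choose $u_0\in C_c^\infty(\Omega)$ equal to $x_1$ on a cube $U$. Let $\mu=(\lambda+\Lambda)/2$ and $f=-\mu\Delta u_0$, so that $f=0$ on $U$. Divide $U$ into cubes of side $r$ with corners $y_i$, and fix $0\ne\phi\in C_c^\infty((0,1)^3)$. For a binary word $\iota$, set

$$\Psi_\iota(x)=x+\vartheta r\sum_i\iota_i\,\phi\Big(\frac{x-y_i}r\Big)e_1,\qquad A_\iota=\mu\det(D\Psi_\iota)\,D\Psi_\iota^{-1}D\Psi_\iota^{-\top}.$$

For a small fixed $\vartheta>0$, each $\Psi_\iota$ is a diffeomorphism and $A_\iota\in\mathcal M(\lambda,\Lambda)$. A change of variables gives $\mathscr F_{A_\iota}f=u_0\circ\Psi_\iota$. Hence $\|(\mathscr F_{A_\iota}-\mathscr F_{A_{\iota'}})f\|^2$ equals $cr^5$ times the Hamming distance between the words.

The Gilbert–Varshamov bound provides $2^{cr^{-3}}$ words at mutual distance at least $cr^{-3}$. Their operators are $cr$-separated. Take $r$ comparable to a sufficiently large multiple of $\epsilon$. □

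## 2. Simulating unknown media from a fixed number of pairs

Sections 2A to 2C construct an improper approximation. They use local approximation spaces and a partition of unity, as in (14), with randomly sampled local spaces, as in (15). Section 2D extends the approximation to partly overwritten media.

**A. Low rank across many scales.** The next lemma iterates Caccioppoli's inequality, as in (16), and counts dimensions in the manner of Colding–Minicozzi and Li (17, 18).

**Lemma 4.** *For each $q>0$ there is $n_0=n_0(q,\Lambda/\lambda)\ge2$ with the following property. For every cube $U$ and $k\ge1$, the restriction $L^2(U)\to L^2(3^{-k}U)$, acting on functions that are $A$-harmonic in $U$, has $\sigma_{n_0}\le3^{-qk}$.*

*Proof.* The map is a product of $k$ restrictions between $L^2$-closures of spaces of harmonic functions, each of which shrinks the cube by a factor of three. By Eq. [3], each factor maps boundedly into $H^1$ after rescaling, so it has $\sigma_j\le Cj^{-1/3}$. The product $\sigma_1\cdots\sigma_{n_0}$ is the norm of an exterior power and is therefore submultiplicative. Hence $\sigma_{n_0}\le(C(n_0!)^{-1/(3n_0)})^k$, and we take $n_0$ large. □

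**B. Gluing local solutions.** In this subsection and the next, $T$ ranges over the $h$-grid cubes that meet $\Omega$, and $\mathscr F=\mathscr F_A$.

**Lemma 5.** *For all $f,v,g_T\in L^2(\Omega)$,*

$$\|v-\mathscr Ff\|^2\le C\sum_T\big(\|g_T-f\|_{5T}^2+h^{-4}\|\mathscr Fg_T-v\|_{5T}^2\big).$$

*Proof.* Call the sum $\varrho^2$. Take a partition of unity $\phi_T$ on $\Omega$, with $\phi_T$ supported in $2T$ and $|\nabla\phi_T|\le C/h$. Let $w_T=\mathscr Fg_T$ and $w=\sum\phi_Tw_T$. Then $\|v-w\|\le C\varrho$. For $z\in H_0^1(\Omega)$,

$$\mathcal E_A(w,z)-\langle f,z\rangle=\sum_T\int\phi_T(g_T-f)z+w_TA\nabla\phi_T\cdot\nabla z-zA\nabla w_T\cdot\nabla\phi_T.$$

Since $\sum\nabla\phi_T=0$, on each cube $T'$ we may replace $w_T$ by $w_T-w_{T'}$. Only neighbors of $T'$ contribute, and they satisfy $2T'\subset5T$. By Eq. [3], the last two terms on $T'$ are at most

$$C\big(h^{-2}\|w_T-w_{T'}\|_{2T'}+\|g_T-g_{T'}\|_{2T'}\big)\|z\|_{H^1(T')}.$$

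Summation bounds the residual by $C\varrho\|\nabla z\|$. Take $z=w-\mathscr Ff$. □

**C. A least-squares approximation.**

**Proposition 6.** *There is $N=N(\Lambda/\lambda,t)$ such that, from $N$ pairs, one can compute a symmetric operator $\hat{\mathscr F}$ on $V_\eta$ with $\|\hat{\mathscr F}-\mathscr F\|_{\rm op}\le C\eta$, with probability at least $1-\delta$. The cost and the inverse data precision are polynomial in $1/\eta$, $1/\delta$ and $\mathcal R_K(\eta)$.*

*Proof.* Let $\theta=t/9$, take $n_0$ from Lemma 4 with $q=4/\theta$, and set $N=2n_0+1$. For $v\in L^2(\Omega)$ and vectors $c_T\in\mathbb R^N$, define

$$\mathcal J_f(v,c)=\sum_T\Big\|\sum_jc_{Tj}f_j-f\Big\|_{5T}^2+h^{-4}\Big\|\sum_jc_{Tj}u_j-v\Big\|_{5T}^2+h^4|c_T|^2.$$

Lemma 5 gives $\|v-\mathscr Ff\|^2\le C\mathcal J_f(v,c)$. We show that the minimum of $\mathcal J_f$ is small.

For $f=\mathcal C^{1/2}\xi$, let $Y_T\xi=(f,h^{-2}\mathscr Ff)|_{5T}$. Let $U=3^k(5T)$, where $3^k\le h^{-\theta}<3^{k+1}$. Its side $\rho$ is comparable to $h^{1-\theta}$. With $\bar f$ the mean of $f$ over $U\cap\Omega$, split $Y_T$ according to

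$$f=\bar f\,\mathbf 1_{U\cap\Omega}+(f-\bar f)\mathbf 1_{U\cap\Omega}+f\mathbf 1_{\Omega\setminus U}.$$

- The first part has rank one.
- The map $\xi\mapsto(f-\bar f)\mathbf 1_{U\cap\Omega}$ has squared HS-norm at most $C\rho^{3+2t}$. Sobolev's inequality gives $\|\mathbf 1_U\mathscr F\mathbf 1_U\|_{\rm op}\le C\rho^2$. So the second part has squared HS-norm at most $C(\rho/h)^4\rho^{3+2t}\le Ch^{3+t}$.
- In the third part, the input vanishes on $U$ and the output is harmonic there. By Lemma 4, this part is within $Ch^{-2+q\theta}=Ch^2$ in HS-norm of an operator of rank $n_0-1$.

Let $\mathsf U:\mathbb R^{n_0}\to L^2(\Omega)$ be an isometry onto the leading right singular vectors of $Y_T$, and let $Y'=Y_T(I-\mathsf U\mathsf U^*)$. We have shown that $\|Y'\|_{\rm HS}^2\le Ch^{3+t}$.

We now follow the analysis of the randomized singular value decomposition (19, Sec. 10). Write $f_j=\mathcal C^{1/2}\xi_j$ with independent white noises $\xi_j$, and let $\Xi=(\xi_1,\dots,\xi_N)$. The matrix $\mathsf G=\mathsf U^*\Xi$ is standard Gaussian and independent of $Y'\Xi$. Therefore

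$$\mathbb E\|\mathsf G^\dagger\|_{\rm HS}^2=\frac{n_0}{N-n_0-1}=1,\qquad\mathbb E\|Y'\Xi\mathsf G^\dagger\|_{\rm HS}^2=\|Y'\|_{\rm HS}^2.$$

The choice $c_T=\mathsf G^\dagger\mathsf U^*\xi$ gives $Y_T\Xi c_T-Y_T\xi=(Y'\Xi\mathsf G^\dagger\mathsf U^*-Y')\xi$. Take $v=\mathscr Ff$ and sum over the $\mathcal O(h^{-3})$ cubes. This yields a random variable $Z$ with $\mathbb EZ\le Ch^t$ such that $\min\mathcal J_{\mathcal C^{1/2}\xi}\le Z\|\xi\|^2$ for all $\xi$.

For every unit $f\in V_\eta$, it follows that $\min\mathcal J_f\le C(\eta^2+Z\mathcal R_K(\eta)^2)$. Choose $h$ with $h^t\le c\delta\eta^2/\mathcal R_K(\eta)^2$. By Markov's inequality, this bound is at most $C\eta^2$ with probability at least $1-\delta/2$.

Changing each $f_j$ and $u_j$ by at most $h^4$ in $L^2$ changes $\mathcal J_f$ by a bounded factor, because of the term $h^4|c_T|^2$. Moreover,

$$\mathbb E\|f_j-\Pi_{h'}f_j\|^2+\mathbb E\|u_j-\Pi_{h'}u_j\|^2\le C(h'^{\,2t}+h').$$

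So approximate cell averages on a polynomially fine grid suffice, with probability at least $1-\delta/2$. We let this grid refine the other two. Minimizing $\mathcal J_f$ is then a least-squares problem of polynomial size, and its solution $v(f)$ is linear in $f$. Let $\hat{\mathscr F}$ be the symmetric part of $f\mapsto\Pi_\eta v(\Pi_\eta f)$. □

**D. Partly overwritten media.** A *hybrid of resolution $h$* is a medium that equals $aI$ on a known union $O_2$ of $h$-grid cubes and equals $A$ on the complement $O_1$. Here $a$ is known and constant on each grid cube. Both $A$ and $aI$ lie in a fixed class $\mathcal M(\alpha,\beta)$.

**Proposition 7** (Simulation). *Let $0<h,\zeta\le1/2$. There is a mesh width $\eta\ge(h\zeta)^C$ such that, given $\hat{\mathscr F}$ as in Proposition 6, the solution operator of any hybrid $B$ of resolution $h$ can be computed to HS-error $\zeta$ in time $(h\zeta)^{-C}$.*

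*Proof.* It suffices to treat the operator norm. Indeed, the singular values of $\mathscr F_B-\Pi_{h'}\mathscr F_B\Pi_{h'}$ are at most $C\min(h',k^{-2/3})$, so its HS-norm is at most $Ch'^{\,1/4}$. On $V_{h'}$, the two norms differ by a factor of at most $Ch'^{-3/2}$.

*Step 1: decoupling the two media.* Let $B_1=A$, $B_2=aI$ and $\mathscr F_i=\mathscr F_{B_i}$. Take $\ell^{1/2}\le s\le h/8$. Let $\mathcal N_s$ be the set of points within distance $s$ of a grid plane, so that $|\mathcal N_s\cap\Omega|\le Cs/h$. Put $\phi_i=\mathbf 1_{O_i\setminus\mathcal N_s}+(\beta/\alpha)\mathbf 1_{\mathcal N_s}$. For $g=(g_1,g_2)\in L^2(\Omega)^2$ and $v_i=\mathscr F_ig_i$, define

$$\mathcal Q(g)=\sum_i\int\phi_iB_i\nabla v_i\cdot\nabla v_i+\ell^{-1}\|v_1-v_2\|^2+\ell^3\|g\|^2.$$

Define a symmetric operator $\mathscr H$ by $\langle f,\mathscr Hf\rangle=\max_g\{2\langle f,v_1\rangle-\mathcal Q(g)\}$. We claim that

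$$\|\mathscr H-\mathscr F_B\|_{\rm op}\le C\big((s/h)^{1-2/p}+\ell^{1/2}/s\big).\tag{9}$$

Let $\|f\|=1$. Choose a partition of unity $\theta_1,\theta_2$ with $\theta_i=1$ on $O_i\setminus\mathcal N_s$ and $|\nabla\theta_i|\le C/s$. Then $\theta_iB\le\phi_iB_i$. By convexity, $v=\theta_1v_1+\theta_2v_2$ satisfies

$$\mathcal E_B(v)^{1/2}\le(1+C\ell^{1/2}/s)\mathcal Q(g)^{1/2},\qquad\|v-v_1\|\le\ell^{1/2}\mathcal Q(g)^{1/2}.$$

Hence $\langle f,v_1\rangle\le(\langle f,\mathscr F_Bf\rangle^{1/2}+C\ell^{1/2}/s)\mathcal Q(g)^{1/2}$, which gives the required upper bound on $\mathscr H$.

For the lower bound, let $u=\mathscr F_Bf$ and $g_i=(\mathscr F_i+\ell^2)^{-1}u$. Then $u-v_i=\ell^2g_i$, and the spectral theorem gives $\|\nabla v_i\|\le C$ and $\|u-v_i\|\le C\ell$. Choose $\psi_i$ with $\phi_i\le\psi_i\le\beta/\alpha$, equal to $\phi_i$ outside $\mathcal N_{2s}$, and with $|\nabla\psi_i|\le C/s$. Testing the equation for $v_i$ with $\psi_i(u-v_i)$ gives $\int\psi_iB_i\nabla v_i\cdot\nabla(u-v_i)\ge-C\ell/s$. Thus

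$$\int\psi_iB_i\nabla v_i\cdot\nabla v_i\le\int\psi_iB_i\nabla u\cdot\nabla u+C\ell/s.$$

Outside $\mathcal N_{2s}$ we have $\sum\psi_iB_i=B$. So Eq. [2] gives $\mathcal Q(g)\le\mathcal E_B(u)+C(s/h)^{1-2/p}+C\ell/s$, and Eq. [9] follows.

Let $W_i$ be the symmetric operator of the form $g_i\mapsto\int\phi_iB_i\nabla v_i\cdot\nabla v_i$. The block operator $\mathcal Q\succeq\ell^3I$ is an explicit expression in the $W_i$ and $\mathscr F_i$, and $\mathscr H=(\mathscr F_1,0)\mathcal Q^{-1}(\mathscr F_1,0)^*$. Errors of size $\eta'\le c\ell^4$ in these four operators change $\mathscr H$ by at most $C\eta'\ell^{-7}$.

*Step 2: computing $W_i$ from $\mathscr F_i$.* We drop the index. For $0<\nu\le s$, let $k=(\mathscr F+\nu^2)^{-1}\phi$ and $\phi'=\mathscr Fk=\phi-\nu^2k$. The maximum principle gives $0\le\phi'\le\beta/\alpha$, and so $|k|\le C\nu^{-2}$. By the spectral theorem, $\|\phi-\phi'\|\le\|\phi-z\|+C\nu\|\nabla z\|$ for all $z\in H_0^1(\Omega)$. Let $z$ be $\phi$ cut off within distance $\nu$ of its jumps and of $\partial\Omega$. This gives $\|\phi-\phi'\|\le C(\nu/h)^{1/2}$.

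For $v=\mathscr Fg$, test the equation for $v$ with $\phi'v$ and the equation for $\phi'$ with $v^2$. We obtain the energy-measure identity of Dirichlet form theory (20):

$$\int\phi'B\nabla v\cdot\nabla v=\int\phi'vg-\frac12\int kv^2.$$

By Eq. [2] and Hölder's inequality, $W$ is therefore within $C(\nu/h)^c$ of $\frac12(\mathscr F\phi+\phi\mathscr F-\mathscr Fk\mathscr F)$, where functions act by multiplication.

An approximation of $\mathscr F$ with error $\eta\le\nu^2/2$ determines $k$ to $L^2$-error $C\eta\nu^{-4}$. We truncate the result at the known bound on $|k|$. Since $\mathscr F:L^2\to L^\infty$ is bounded, the last operator is then known to error $C\eta\nu^{-4}$.

*Step 3: computing $\mathscr F_2$.* Use the Galerkin method with trilinear elements supported in $\Omega$, on a mesh of width $\omega^2$ with $\omega\le h$. For unit $f$, cut $\mathscr F_2f$ off within distance $C\omega$ of $\partial\Omega$, mollify at scale $\omega$, and interpolate.

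The cutoff changes the function by $C\omega^c$ in $H^1$, by Eqs. [2] and [4]. Mollification changes it by $C\omega$ in $L^2$. By Jensen's inequality and Eq. [2], it raises the energy by at most $C(\omega/h)^c$, because $a$ equals its mollification outside $\mathcal N_\omega$. Interpolation costs $C\omega$ in $H^1$. By the Dirichlet principle, the Galerkin operator is within $C(\omega/h)^c$ of $\mathscr F_2$.

Finally, choose $s$, $\ell$, $\nu$, and then $\eta$ and $\omega$, as successively larger fixed powers of $h\zeta$. All operations are performed on matrices acting on piecewise constants on a common grid of polynomial size. □

## 3. Local replacement of a rough medium

**A. Two-phase tiles.** An *$(\alpha,\beta,L)$-tile* on a cube $U$ is a scalar coefficient with values in $\{\alpha,\beta\}$ that is constant on each of $L^3$ congruent subcubes. Two media $B_1,B_2$ are *$\eta$-close on $U$* if every $u\in H^1(U)$ admits $v\in H^1(U)$ with

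$$\|u-v\|_U\le\eta\|\nabla u\|_U,\qquad\int_UB_2\nabla v\cdot\nabla v\le\int_UB_1\nabla u\cdot\nabla u+\eta\|\nabla u\|_U^2,$$

and the same holds with the two media exchanged.

**Lemma 8.** *Fix a cube $U$ and $0<\alpha<\lambda'\le\Lambda'$. There is $\beta\ge\Lambda'$ such that, for each $\eta>0$, some $L$ makes every medium in $\mathcal M(\lambda',\Lambda')$ $\eta$-close on $U$ to an $(\alpha,\beta,L)$-tile.*

*Proof.* On $\mathcal M(\alpha,\beta)$, G-convergence in $U$ is equivalent to $\Gamma$-convergence in $L^2(U)$ of the energies on $H^1(U)$. It is compact, metrizable and local, and it is implied by almost everywhere convergence (21, Chapt. 22), (22, Chapt. 1).

Let $\lambda^-$ and $\lambda^+$ be the harmonic and arithmetic means of $\alpha,\beta$ with weights $1-\vartheta,\vartheta$. By the theorem of Murat–Tartar and Lurie–Cherkaev (22, Thm. 2.2.13), a constant symmetric matrix with eigenvalues $\lambda_i\in[\lambda^-,\lambda^+]$ is a G-limit of $\{\alpha,\beta\}$-valued scalar media if

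$$\sum_i\frac1{\lambda_i-\alpha}\le\frac1{\lambda^--\alpha}+\frac2{\lambda^+-\alpha},\qquad\sum_i\frac1{\beta-\lambda_i}\le\frac1{\beta-\lambda^-}+\frac2{\beta-\lambda^+}.$$

Take $\vartheta=\beta^{-1/2}$ and let $\beta\to\infty$. Then $\lambda^-\to\alpha$ and $\lambda^+\ge\sqrt\beta$. For $\lambda_i\in[\lambda',\Lambda']$, the first left side is bounded while the right side diverges. The second left side is $3/\beta+\mathcal O(\beta^{-2})$, while the right side is at least $3/\beta+2\beta^{-3/2}$. So one $\beta$ serves all such matrices. By locality and almost everywhere approximation, every medium in $\mathcal M(\lambda',\Lambda')$ is a G-limit of tiles.

Suppose that no $L$ works, and choose $B_j$ that is not $\eta$-close to any tile with $L=j!$. Along a subsequence, $B_j$ has a G-limit, and there are tiles $a_j$ with $L=j!$ that have the same limit. Along a further subsequence, closeness fails in the same direction for functions $u_j$ with mean zero and $\|\nabla u_j\|_U=1$, and $u_j\to u$ in $L^2(U)$. Apply the liminf inequality to $u_j$, and take a recovery sequence $v_j\to u$ for the other sequence of media. For large $j$, the function $v_j$ satisfies both required inequalities, a contradiction. □

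**B. Sensitivity of a linear functional.** Let $M$ be a symmetric operator of finite rank on $L^2(\Omega)$. Define

$$\Phi(B)=\operatorname{tr}(M\mathscr F_B),\qquad\Theta_B(U)=\|X_UMX_U^*\|_{\rm tr}.$$

The *sensitivity* $\Theta_B(U)$ increases with $U$. By Eq. [8], a change of the medium in $U$ changes $\Phi$ by at most $\|\mathsf T\|_{\rm op}\Theta_B(U)$. It is essential that the constant in the next lemma does not involve the upper bound of $B'$.

**Lemma 9.** *Let $U$ have side at most $s_0$. Suppose that $B\le\Lambda I$ on $3U$, that $B'\ge\alpha I$, and that $B'=B$ outside $U$. Then $\Theta_{B'}(U)\le C_1\Theta_B(3U)$, where $C_1\ge1$ depends only on $\Omega$ and $\Lambda/\alpha$.*

*Proof.* Let $w=\mathscr F_Bf$ and $w'=\mathscr F_{B'}f$. Let $\theta$ be a standard cutoff equal to one on $U$ and supported in $2U$. Put $\tilde w=\theta(w-z)$, where $z$ is the mean of $w$ over $2U$ if $2U\subset\Omega$, and $z=0$ otherwise. Then $\tilde w\in H_0^1(\Omega)$, and $\|\nabla\tilde w\|\le C\|\nabla w\|_{3U}$ by Poincaré's inequality or Eq. [4].

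Since $\nabla\tilde w=\nabla w$ on $U$, the function $v=w'-w+\tilde w$ satisfies $\mathcal E_{B'}(v,\cdot)=\mathcal E_B(\tilde w,\cdot)$. Hence

$$\|\nabla w'\|_U\le\|\nabla v\|\le C(\Lambda/\alpha)\|\nabla w\|_{3U}.$$

This holds for all $f$, so $\mathbf 1_U\nabla\mathscr F_{B'}=YX_{3U}$ with $\|Y\|_{\rm op}\le C\Lambda/\alpha$. The claim follows. □

**C. Replacement under a doubling condition.** Fix a large odd multiple $b$ of three. A cube $R$ has $b^3$ congruent *children*. Its *core* $R^\circ=(3/b)R$ and its *middle* $R^+=\frac13R$ are unions of children. We choose $b$, and reduce $s_0$, depending only on $\Omega$, so that $9R^\circ\subset R^+$ and the following holds whenever a cube $R$ of side at most $s_0$ is dilated to unit size.

> **(G)** For all small $\omega>0$ and $x,y\in9R^\circ\cap\overline\Omega$, there are points $x',y'$ within $C\omega$ of $x,y$ that are joined by a path of at most three segments whose $4\omega$-neighborhood lies in $R^+\cap\Omega$.

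If $R\subset\Omega$, one segment suffices. Otherwise $\Omega\cap R$ is the part of $R$ above a Lipschitz graph. We lift both points by $C\omega$, go up by a fixed multiple of $\operatorname{diam}R^\circ$, cross over, and come down.

**Proposition 10** (Replacement at no cost). *Let $0<\lambda\le\Lambda$, $C_0\ge1$ and $\alpha=\lambda/4$. There are $\beta\ge\Lambda$ and $L$, depending only on $\Omega,\lambda,\Lambda,C_0$, with the following property. Let $R$ have side at most $s_0$, let $B\ge\alpha I$ satisfy $\lambda I\le B\le\Lambda I$ on $R$, and let all functions in the range of $M$ vanish on $R$. If*

$$\Theta_B(R)\le C_0\,\Theta_B(3R^\circ),\tag{10}$$

*then overwriting $B$ on $R^+$ by some $(\alpha,\beta,L)$-tile does not increase $\Phi$.*

*Proof.* If $\Theta_B(R)=0$, any tile works. Otherwise, dilate $R$ to unit size and scale $M$ so that $\Theta_B(R)=1$. No constant below depends on the upper bound of $B$ outside $R$. The spectral theorem gives

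$$X_RMX_R^*=\sum_i\mu_i\,\nabla w_i\otimes\nabla w_i,\qquad\sum_i|\mu_i|=1,\qquad\|\nabla w_i\|_R=1,$$

where $w_i=\mathscr F_Bf_i$ and $f_i$ lies in the range of $M$. Each $w_i$ is harmonic in $R$. By Eq. [8], any change of the medium in $R$ satisfies

$$\Phi(B)-\Phi(B')=\sum_i\mu_i\mathcal P(\nabla w_i)=\sum_i\mu_i\langle f_i,(\mathscr F_B-\mathscr F_{B'})f_i\rangle.\tag{11}$$

Define

$$S=\sum_i\mu_iB\nabla w_i\cdot\nabla w_i,\qquad\psi(x,y)=\sum_i\mu_i\big(w_i(x)-w_i(y)\big)^2.$$

By Eq. [6], the $\gamma$-Hölder seminorms of the $w_i$ on $R^+$, and of $\psi$ on $R^+\times R^+$, are bounded by a constant.

*Step 1: $\psi$ is not small.* Let $\mathsf R$ be restriction to $3R^\circ$, acting on the span of the $\nabla w_i$ in $L^2(R)^3$. By Eq. [5], $\|\mathsf R\nabla w\|\le C\inf_z\|w-z\|_R$. Thus $\sigma_k(\mathsf R)\le Ck^{-1/3}$.

Let $\mathsf K=\mathsf RX_RMX_R^*\mathsf R^*$. Project its range onto the $k$ leading left singular vectors of $\mathsf R$ and onto their complement. With Eq. [10], this gives

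$$C_0^{-1}\le\|\mathsf K\|_{\rm tr}\le\sqrt k\,\|\mathsf K\|_{\rm HS}+Ck^{-1/3}.$$

A large fixed $k$ yields $\|\mathsf K\|_{\rm HS}\ge c$. For a fixed $z\in9R^\circ$, the kernel of $\mathsf K$ is $\nabla_x\nabla_y$ of

$$\sum_i\mu_i(w_i(x)-w_i(z))(w_i(y)-w_i(z))=\tfrac12\big(\psi(x,z)+\psi(y,z)-\psi(x,y)\big).$$

Applying Eq. [5] in each variable gives $x,y\in9R^\circ$ with $|\psi(x,y)|\ge2c_1$, for a constant $c_1>0$. The cube $9R^\circ$ meets $\Omega$ and all $w_i$ vanish outside $\Omega$, so we may take $x,y\in\overline\Omega$. For a small constant $\omega$, the points in (G) then satisfy $|\psi(x',y')|\ge c_1$.

*Step 2: either $S$ is not small, or $\psi$ has a large positive value.* Let $\mathcal V$ be the $3\omega$-neighborhood of the path. We claim that, for a constant $0<c_2<c_1$,

$$\|S\|_{L^1(R^+)}\ge c_2\qquad\text{or}\qquad\psi(x',z)\ge c_2\ \text{ for some }z\in\mathcal V.\tag{12}$$

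Suppose that both fail. Then $v=c_2-\psi(x',\cdot)$ is nonnegative on $\mathcal V$, with $v(x')=c_2$ and $v(y')\ge c_1$. The product rule gives $-\nabla\cdot(B\nabla v)=2S$ in $\mathcal V$, against bounded test functions.

Let $z$ lie on the path. On the ball of radius $3\omega$ about $z$, let $v_0\ge0$ solve the homogeneous equation with the boundary values of $v$. Solutions of the Dirichlet problem on this ball with bounded right side are bounded, so duality gives $\|v-v_0\|_{L^1}\le Cc_2$.

Apply Harnack's inequality to $v_0$, and average over balls of radius $\rho\le\omega$ about $z$ and about any $z'$ with $|z-z'|\le\omega$. Hölder continuity of $v$ gives

$$v(z')\le C\big(v(z)+\rho^\gamma+c_2\rho^{-3}\big).$$

After $\mathcal O(1/\omega)$ steps along the path, $c_1\le C(\rho^\gamma+c_2\rho^{-3})$. This is false if first $\rho$ and then $c_2$ are small enough, which proves Eq. [12].

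*Step 3: a strict decrease of $\Phi$.* In the first case of Eq. [12], take $D=\vartheta\operatorname{sign}(S)\mathbf 1_{R^+}B$ with $0<\vartheta\le1/2$. By Eqs. [7] and [11], $\Phi$ decreases by at least $\vartheta c_2-\vartheta^2\Lambda^2/\alpha$. This is positive for a small constant $\vartheta$.

In the second case we insert a wire. The use of thin conducting fibers to create nonlocal interactions in three dimensions is known from homogenization (23). Rename the two points $x,y$, so that $\psi(x,y)\ge c_2$. They are joined by at most four segments whose $\omega$-neighborhood lies in $R^+\cap\Omega$, and $|x-y|\ge c$ by Hölder continuity.

For small $\rho'<\rho$, let $\Sigma$ be the union of the two balls of radius $\rho$ about $x,y$ and the $\rho'$-neighborhood of the path. Take $D=\beta'\mathbf 1_\Sigma I$ with $\beta'>0$, so that $\mathcal P^{1/2}$ is a seminorm. Let $e$ equal one on the first ball and zero on the second, with $|\nabla e|\le C$.

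Compare the means of $e+\chi$ over the two balls. Poincaré's inequality along a chain of balls in $\Sigma$, and Sobolev's inequality for $\chi$, give

$$1\le C(\rho,\rho')\|\nabla(e+\chi)\|_\Sigma+C\rho^{-1/2}\|\nabla\chi\|\qquad(\chi\in H_0^1(\Omega)).$$

Hence $\mathcal P(\nabla e)\ge c\rho$ once $\beta'$ is large enough in terms of $\rho$ and $\rho'$.

Next, write $w_i=w_i(y)+(w_i(x)-w_i(y))e+r_i$. The remainder $r_i$ is uniformly Hölder continuous and vanishes at $x$ and $y$. By Eqs. [5] and [6], its energy on a small ball of radius $s$ centered on the path is at most $Cs^{1+2\gamma}$.

Let $\theta$ be the maximum of three cutoffs. Two are standard cutoffs of the balls, supported in their doubles. The third is logarithmic in the distance to the path, and falls from one at distance $\rho'$ to zero at distance $\sqrt{\rho'}$. The choice $\chi=-\theta r_i$ cancels the term containing $D$. Covering the path by $\mathcal O(1/\sqrt{\rho'})$ balls of radius $2\sqrt{\rho'}$, we find

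$$\mathcal P(\nabla r_i)\le\Lambda\|\nabla(\theta r_i)\|^2\le C\Big(\rho^{1+2\gamma}+\rho'^{\,\gamma}+\frac1{\log(1/\rho')}\Big)\le C\rho^{1+2\gamma}$$

for $\rho'$ small enough, uniformly in $\beta'$. It follows that

$$\mathcal P(\nabla w_i)=\mathcal P(\nabla e)\big[(w_i(x)-w_i(y))^2+\mathcal O(\rho^\gamma)\big].$$

By Eq. [11], $\Phi$ decreases by at least $\mathcal P(\nabla e)(c_2-C\rho^\gamma)$. Fix $\rho$, then $\rho'$, then $\beta'$.

In both cases we have constants $c_3>0$ and $\Lambda'\ge\Lambda$, and a medium $B'$ with $\Phi(B')\le\Phi(B)-c_3$. It equals $B$ outside $R^+$ and has eigenvalues in $[\lambda/2,\Lambda']$ on $R^+$.

*Step 4: rounding to a tile.* Take $\beta$ from Lemma 8 with $\lambda'=\lambda/2$. Let $B''$ be obtained by inserting a tile that is $\eta$-close to $B'$ on $R^+$. Let $(B_1,B_2)$ be either ordering of $(B',B'')$, and let $u=\mathscr F_{B_1}f_i$. Eq. [7] bounds $\|\nabla u\|_R$, and Eq. [6] then bounds $\|\nabla u\|_{L^p(R^+)}$. These bounds and $p>2$ do not depend on $\eta$.

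Take $v$ from the definition of closeness. For $s\ge\eta$, let $\theta=\min\{1,s^{-1}\operatorname{dist}(\cdot,\mathbb R^3\setminus(R^+\cap\Omega))\}$. Then $u'=u+\theta(v-u)$ lies in $H_0^1(\Omega)$, and $\langle f_i,u'\rangle=\langle f_i,u\rangle$. The part of $R^+\cap\Omega$ where $\theta<1$ has volume at most $Cs$. Convexity and Hölder's inequality give

$$\mathcal E_{B_2}(u')\le\mathcal E_{B_1}(u)+C\big(s^{1-2/p}+\eta/s\big).$$

Use the Dirichlet principle for both orderings, together with Eq. [11]. This gives $|\Phi(B')-\Phi(B'')|\le C(s^{1-2/p}+\eta/s)$. Choose $s$ and then $\eta$ to make this at most $c_3$, and take $L$ from Lemma 8. □

**D. Removing the doubling condition.** When Eq. [10] fails, the core is much less sensitive than the cube. We exploit this by recursion.

A step from a cube to a child is *central* if the child lies in the core. The proportion of such children is $\pi_0=27/b^3$. Fix a cube $Q$ of side $s\le s_0$, a depth $n$, and a tolerance $\zeta$. The routine $\mathrm{Visit}(R)$, started at $R=Q$, modifies the current medium as follows.

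1. Suppose that $R$ is $n$ generations below $Q$. If at least $\pi_0n/2$ steps from $Q$ to $R$ are central, overwrite $R$ by $\beta I$. In either case, return. We call $R$ a *leaf*.
2. Otherwise, evaluate $\Phi$ to accuracy $\zeta$ for the current medium and for each tile inserted on $R^+$.
3. If some tile has computed increase at most $2\zeta$, insert it and visit the children outside $R^+$.
4. If no tile does, visit all children, starting with those in the core.

**Proposition 11.** *Take $\alpha,\beta,L$ from Proposition 10 with $C_0\ge C_1$. Let $B\in\mathcal M(\alpha,\beta)$ satisfy $\lambda I\le B\le\Lambda I$ on $Q$. Suppose that $\|M\|_{\rm op}\le C$ and that all functions in the range of $M$ vanish on $3Q$. Then $\mathrm{Visit}(Q)$ increases $\Phi$ by at most*

$$Cb^{3n}\big(\zeta+s^{-2}(C_1/C_0)^{\pi_0n/2}\big).$$

*Proof.* At most $2b^{3n}$ cubes are visited, and each inserted tile increases $\Phi$ by at most $4\zeta$. It remains to bound the sensitivity of each overwritten leaf.

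Let $Q=R_0\supset\dots\supset R_n$ lead to such a leaf. Let $B_k$ be the medium when $R_k$ is entered. It still equals the initial medium on $R_k$. By Eqs. [2] and [3],

$$\Theta_{B_k}(R_k)\le\|M\|_{\rm op}\,\|\mathbf 1_Q\nabla\mathscr F_{B_k}\mathbf 1_{\Omega\setminus3Q}\|_{\rm HS}^2\le Cs^{-2}.$$

Suppose that the step from $R_k$ is central. Then no tile was inserted at $R_k$, so every tile would have strictly increased $\Phi$. By Proposition 10, Eq. [10] fails at $R_k$.

Core children are visited first. So for every $l>k$, the media $B_l$ and $B_k$ differ only in $R_k^\circ$, and $R_l\subset R_k^\circ$. Lemma 9 gives

$$\Theta_{B_l}(R_l)\le\Theta_{B_l}(R_k^\circ)\le C_1\Theta_{B_k}(3R_k^\circ)\le(C_1/C_0)\,\Theta_{B_k}(R_k).$$

Apply this from each central index to the next, and from the last one to $n$. We obtain $\Theta_{B_n}(R_n)\le Cs^{-2}(C_1/C_0)^{\pi_0n/2}$. □

## 4. Construction of the learned equation

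Let $\kappa$ be a large integer, and set

$$r=b^{-\kappa},\qquad m=r^{-3},\qquad n=\lceil\tau\kappa/4\rceil\le\kappa,\qquad\zeta=r^{10}.$$

**A. Shifted hierarchies.** A *hierarchy* is a nested sequence of grids whose level $k$ has width $s_0b^{-k}$, for $0\le k\le3\kappa$. We use the translates of one hierarchy by vectors of its finest grid, so all of them share the finest cells. Random translation is the device used by Nazarov, Treil and Volberg (24) to make most cubes good.

**Lemma 12.** *There is $J=J(\Omega,\tau)$ such that, for large $\kappa$, one can find $J$ hierarchies in time polynomial in $1/r$ with the following property. Each finest cell meeting $\Omega$ has a hierarchy in which, for every $\kappa\le k\le2\kappa$, at least $\pi_0n/2$ of the steps between its ancestors at levels $k$ and $k+n$ are central.*

*Proof.* Under a uniformly random translate, the base-$b$ digits of the position of a given cell are independent and uniform. Its steps are therefore central independently, each with probability $\pi_0$. By Chernoff's bound, the hierarchy fails for this cell with probability at most $(\kappa+1)e^{-\pi_0n/8}$.

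For $J$ independent translates, the probability that some cell fails in all of them is at most

$$Cb^{9\kappa}\big((\kappa+1)e^{-\pi_0\tau\kappa/32}\big)^J.$$

This tends to zero as $\kappa\to\infty$ if $J>288\log b/(\pi_0\tau)$. There are only $b^{9\kappa J}$ choices, so exhaustive search finds a good one. □

**B. Error analysis of one pass.** Suppose that a pass starts from a medium in $\mathcal M(\lambda_*,\Lambda_*)$. We fix its constants in this order:

1. Set $\alpha=\lambda_*/4$, and take $C_1$ from Lemma 9 with upper bound $\Lambda_*$.
2. Choose $C_0$ so that $(C_1/C_0)^{\pi_0\tau/8}=b^{-14}$.
3. Take $\beta$ and $L$ from Proposition 10 with bounds $\lambda_*,\Lambda_*$.

None of them depends on $\kappa$. All media in the pass lie in $\mathcal M(\alpha,\beta)$.

The pass maintains a *pool* of disjoint cubes on which it has not yet changed the medium. Initially the pool consists of the level-$\kappa$ cubes that meet $\Omega$. At each level $k=\kappa,\dots,2\kappa-1$, we make steps until at most $2m$ cubes remain, and then replace those cubes by their children. At level $2\kappa$, we make steps until the pool is empty. The pool never has more than $Cm$ cubes.

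A *step* is defined as follows. Let $B$ be the current medium and $E=\mathscr F_B-\mathscr F_A$. Compute a symmetric matrix $\hat E$ within HS-distance $\zeta$ of $E$. For each $Q$ in the pool, let $I_Q$ be multiplication by $\mathbf 1_{3Q}$, and run $\mathrm{Visit}(Q)$ on a copy of $B$ with

$$M_Q=(I-I_Q)\hat E^3(I-I_Q).$$

Call the result $B_Q$. Evaluate each $\|\mathscr F_{B_Q}-\mathscr F_A\|_{(4)}$ to accuracy $\zeta$, keep the best copy, and remove its cube from the pool.

As in the potential method of Batson, Spielman and Srivastava (25), we bound the best choice by an average.

**Proposition 13.** *A pass increases $\|\mathscr F_B-\mathscr F_A\|_{(4)}$ by at most $C\kappa r$.*

*Proof.* Consider a step with $j$ cubes in the pool. Let $\Delta_Q=\mathscr F_{B_Q}-\mathscr F_B$ and $e=\|E\|_{(4)}$. Each $Q$ has side at least $s_0r^2$. Proposition 11 and the choice of $C_0$ give

$$\operatorname{tr}(M_Q\Delta_Q)\le Cr^{-3}\big(r^{10}+r^{-4}r^{14}\big)\le Cr^7.\tag{13}$$

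*At least half of the cubes are light.* The cubes are disjoint, so $\sum_QX_Q^*X_Q\preceq\alpha^{-1}\mathscr F_B$. Let $\mathsf P$ project onto the $m$ leading eigenfunctions of $\mathscr F_B$. By Eq. [2],

$$\|X_Q(I-\mathsf P)\|_{\rm op}^2\le Cm^{-2/3}=Cr^2,\qquad\sum_Q\|X_Q\mathsf P\|_{\rm HS}^2\le Cm^{1/3}=Cmr^2.$$

Hence all but at most $m$ cubes satisfy $\|X_Q\|_{\rm op}\le Cr$. We call these cubes *light*. Before level $2\kappa$ we have $j>2m$, so at least $j/2$ cubes are light. At level $2\kappa$ all cubes are light, after enlarging $C$. Indeed, Eq. [3] and the $L^\infty$ bound in Eq. [2] give $\|X_Q\|_{\rm op}\le Cs^{1/2}$ for a cube of side $s\le r^2$.

From now on, sums run over light cubes. By Eq. [8],

$$\mathsf V:=\sum_Q\Delta_Q^2\preceq Cr^2\sum_QX_Q^*X_Q\preceq Cr^2\mathscr F_B.$$

Since $\mathscr F_B$ is Hilbert–Schmidt and $\operatorname{tr}(\Delta_Q^2\Delta_{Q'}^2)\ge0$,

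$$\sum_Q\operatorname{tr}\Delta_Q^4\le\operatorname{tr}\mathsf V^2\le Cr^4,\qquad\sum_Q\operatorname{tr}(E^2\Delta_Q^2)\le e^2\|\mathsf V\|_{\rm HS}\le Cr^2e^2.\tag{14}$$

*The first-order term.* Write

$$\Delta_Q=(I-I_Q)\Delta_Q(I-I_Q)+I_Q\Delta_Q+\Delta_QI_Q-I_Q\Delta_QI_Q.$$

By Eq. [13], the trace of $E^3$ against the first term is at most $Cr^7+C\zeta$.

The cubes $3Q$ split into 27 families with disjoint interiors. Thus $Z=\sum_QI_Q\Delta_Q$ satisfies $Z^*Z\preceq27\,\mathsf V$, and $\|Z\|_{(4)}\le Cr$. The operator $\sum_QI_Q\Delta_QI_Q$ is a sum of 27 block diagonal operators, each with $\|\cdot\|_{(4)}$-norm at most $(\sum_Q\operatorname{tr}\Delta_Q^4)^{1/4}\le Cr$. By Hölder's inequality for traces and $j\le Cr^{-3}$,

$$\sum_Q\operatorname{tr}(E^3\Delta_Q)\le C(re^3+r^4).\tag{15}$$

*Summation.* For symmetric $E$ and $\Delta$, expansion and the Cauchy–Schwarz inequality give

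$$\operatorname{tr}(E+\Delta)^4\le\operatorname{tr}E^4+4\operatorname{tr}(E^3\Delta)+8\operatorname{tr}(E^2\Delta^2)+3\operatorname{tr}\Delta^4.$$

Average this over the light cubes, using Eqs. [14] and [15]. The step increases $e^4$ by at most $C(re^3+r^4)/j$. The error $C\zeta$ made in selecting the best copy is absorbed in this bound.

The sum of $1/j$ is bounded at each level before $2\kappa$, and it is $\mathcal O(\kappa)$ at the last level. Let $e_0$ and $e_*$ be the initial and largest values of $e$ in the pass. Then

$$e_*^4\le e_0^4+C\kappa(re_*^3+r^4).$$

Either $e_*\le r$, or division by $e_*^3$ gives $e_*\le e_0+C\kappa r$. □

**C. Accuracy, size, and cost.**

*Proof of Theorem 2.* Start from $B=A$ and make one pass for each hierarchy of Lemma 12. The bounds $\alpha,\beta$ of each pass serve as $\lambda_*,\Lambda_*$ for the next. Let $\mathcal A$ be the set of these $2J$ values. Since $J$ depends only on $\Omega$ and $\tau$, the set $\mathcal A$ and all constants are independent of $\kappa$.

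*Everything is overwritten.* Take a finest cell that meets $\Omega$, and consider the pass provided for it by Lemma 12. The cell lies in a processed cube of some level $k\in[\kappa,2\kappa]$. Its ancestor at level $k+n$ either lies in an inserted tile or is a leaf with at least $\pi_0n/2$ central steps. In both cases it is overwritten. Later passes write only values in $\mathcal A$. So the final medium on $\Omega$ is $\tilde aI$, with $\tilde a$ known and $\mathcal A$-valued.

*Accuracy.* Proposition 13 gives $\|\mathscr F_A-\mathscr F_{\tilde aI}\|_{(4)}\le C\kappa r$. Since $\|\mathscr F_A\|_{\rm HS}\ge c$, the required bound holds with $r$ comparable to $\epsilon/\log(1/\epsilon)$.

*Size.* A pass processes at most $C\kappa m$ cubes. Its leaves and tile cells form a family of at most $C\kappa mb^{3n}$ cubes with disjoint interiors that cover $\Omega$. The function $\tilde a$ is constant on each box obtained by intersecting one cube from each family.

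Charge such a box to the smallest cube that defines it. A cube overlaps at most eight cubes of equal or larger side from any other family. So there are at most $C\kappa r^{-3-3\tau/4}$ boxes. All corners lie on one grid of width $h\ge cr^3$, and each box takes $\mathcal O(\kappa)$ bits. The total is at most $C\epsilon^{-3-\tau}$.

*Cost and probability.* Every medium encountered is a hybrid of resolution $h$ with fixed ellipticity bounds. The algorithm needs polynomially many of their solution operators, each to HS-error $c\zeta$. Proposition 7 computes all of them in polynomial time from a single approximation $\hat{\mathscr F}$, with $\eta\ge\epsilon^C$. Proposition 6 supplies this approximation from $N$ pairs with probability at least $1-\delta$. The rest of the algorithm is deterministic. □

## References

1. L Pitt, LG Valiant, Computational limitations on learning from examples. *J. ACM* **35** (1988).
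2. N Boullé, A Townsend, Learning elliptic partial differential equations with randomized linear algebra. *Found. Comput. Math.* **23** (2023).
3. N Boullé, D Halikias, A Townsend, Elliptic PDE learning is provably data-efficient. *Proc. Natl. Acad. Sci. U.S.A.* **120** (2023). arXiv:2302.12888.
4. F Schäfer, H Owhadi, Sparse recovery of elliptic solvers from matrix-vector products. *SIAM J. Sci. Comput.* **46** (2024). arXiv:2110.05351.
5. E Gallmeier, SE Otto, Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513 (2026).
6. N Boullé, D Halikias, SE Otto, A Townsend, One-shot identification of analytic systems. arXiv:2611.30470 (2026).
7. G Bal, G Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* **66** (2013).
8. A Bonito, A Cohen, R DeVore, G Petrova, G Welper, Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* **49** (2017).
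9. C Le Bris, F Legoll, S Ruget, Effective approximations of solutions to highly oscillatory diffusion equations from coarse measurements. arXiv:2602.14820 (2026).
10. D Gallistl, D Peterseim, Computation of quasilocal effective diffusion tensors and connections to the mathematical theory of homogenization. *Multiscale Model. Simul.* **15** (2017).
11. A Marino, S Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$. *Ann. Scuola Norm. Sup. Pisa* **23** (1969).
12. D Gilbarg, NS Trudinger, *Elliptic Partial Differential Equations of Second Order* (Springer, 2001).
13. E Giusti, *Direct Methods in the Calculus of Variations* (World Scientific, 2003).
14. I Babuška, R Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.* **9** (2011).
15. A Buhr, K Smetana, Randomized local model order reduction. *SIAM J. Sci. Comput.* **40** (2018).
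16. M Bebendorf, W Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* **95** (2003).
17. TH Colding, WP Minicozzi II, Harmonic functions on manifolds. *Ann. of Math.* **146** (1997).
18. P Li, Harmonic sections of polynomial growth. *Math. Res. Lett.* **4** (1997).
19. N Halko, PG Martinsson, JA Tropp, Finding structure with randomness. *SIAM Rev.* **53** (2011).
20. M Fukushima, Y Oshima, M Takeda, *Dirichlet Forms and Symmetric Markov Processes* (de Gruyter, 2011).
21. G Dal Maso, *An Introduction to $\Gamma$-Convergence* (Birkhäuser, 1993).
22. G Allaire, *Shape Optimization by the Homogenization Method* (Springer, 2002).
23. M Camar-Eddine, P Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* **12** (2002).
24. F Nazarov, S Treil, A Volberg, The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* **190** (2003).
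25. J Batson, DA Spielman, N Srivastava, Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** (2012).
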